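# THE ŁOJASIEWICZ INEQUALITY FOR SUBANALYTIC MONOTONE OPERATORS AND THE DECAY RATE OF THEIR FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a maximal monotone operator on $\mathbb R^n$ that has a zero. If $A$ is the subdifferential of a subanalytic convex function, the Łojasiewicz inequality yields convergence rates for $\dot x\in-Ax$. We extend this theory to operators without a potential by testing the inequality on harmonic motions instead of points. For every $A$, the residuals of these motions bound the relaxation time of the flow from above and from below, with constants polynomial in $n$. For subanalytic $A$, either some uniform circular motion is a trajectory, or every trajectory issued from $\operatorname{dom}A$ converges at least at a polynomial rate. If moreover $A$ is globally subanalytic with bounded domain, the worst-case rate in the second case is exponential or faster, or else exactly $t^{-\alpha}$ with $\alpha$ rational. When circular motions exist, trajectories approach quasi-periodic solutions at a polynomial rate, provided the frequencies are Diophantine. This condition is automatic for semialgebraic operators with algebraic coefficients, and the uniform estimate can fail without it.

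**Key words.** Łojasiewicz inequality, subanalytic set, maximal monotone operator, contraction semigroup, convergence rate, saddle-point dynamics

**AMS subject classifications.** Primary, 47H05, 47H20; Secondary, 26D10, 32B20, 34A60, 34D05

## 1. Introduction.

Let $f$ be a lower semicontinuous convex subanalytic function that attains its minimum. Bolte, Daniilidis, and Lewis [4] proved that on each bounded set $|f-\min f|^\theta\le C\operatorname{dist}(0,\partial f)$ for some $\theta<1$. They deduced that the solutions of $\dot x\in-\partial f(x)$ converge in finite time, exponentially, or at the rate $t^{-(1-\theta)/(2\theta-1)}$, according to the value of $\theta$.

The existence theory on which this rests [7] does not need a potential. It applies to

$$\dot x(t)\in-Ax(t)\tag{1}$$

for every maximal monotone operator $A$. This larger class contains the primal-dual flows of convex programming [1] and linear vibrating structures with friction. Its qualitative behavior is classical. Bounded trajectories are asymptotic to almost periodic motions (Dafermos and Slemrod [12]), and they converge when $A$ is demipositive (Bruck [8]). For saddle flows the limiting motions are described by Holding and Lestas [18].

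Rates are known under additional structure, such as strong convexity [20], or cocoercivity together with an error bound [11]; see also [15], and [6] for averaged iterations. To our knowledge no rate was known for a general semialgebraic monotone flow, even when all its trajectories converge.

The obstacle already appears for the oscillator $\ddot\xi+|\dot\xi|^{q-1}\dot\xi+\xi=0$ with $q>1$, which corresponds to

$$A(\xi,v)=(-v,\ \xi+|v|^{q-1}v).\tag{2}$$

Near the origin $\|Ax\|$ is comparable to $\|x\|$, whatever the value of $q$. Yet the solutions decay like $t^{-1/(q-1)}$ (see [17]). Thus the size of $Ax$ at single points does not determine the rate. The dissipation $\langle Ax,x\rangle$ does not give a pointwise bound either, since it vanishes on a whole line. The slow decay comes from small circles that almost solve (1).

We show that this is the only additional obstruction, for every monotone operator in finite dimension. Call $s\mapsto c+u_1\cos\omega s+u_2\sin\omega s$ a *harmonic motion*. In section 3 we define the *harmonic slope* $\mu(r)$, the least residual in (1) of a harmonic motion that starts at distance at least $r$ from the zeros of $A$. Our results are as follows.

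- For every maximal monotone operator with a zero, $r/\mu(r)$ measures how long a trajectory can remain at distance of order $r$ from the zeros. The upper and lower bounds differ by factors, and by a change of scale, polynomial in $n$ (Theorem 3.4).
- Suppose that $A$ is globally subanalytic with bounded domain, that no circular motion solves (1), and that the flow is not stationary. Then $\mu(r)\sim cr^\kappa$ with $c>0$ and $\kappa$ rational (Theorem 3.6). This is the Łojasiewicz inequality of the title. Convergence takes finite time if $\kappa<1$ and is at least exponential if $\kappa=1$. If $\kappa>1$, the worst-case rate is *exactly* $t^{-1/(\kappa-1)}$ (Theorem 4.1).
- Suppose instead that such an operator has circular motions, with Diophantine frequencies. Then all trajectories approach quasi-periodic solutions at a uniform polynomial rate (Theorem 4.3). For any non-Diophantine set of frequencies this fails for some semialgebraic operator (Proposition 4.4).

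The upper bounds extend to individual trajectories of all subanalytic maximal monotone operators with a zero, under the same conditions on circular motions (Corollary 4.5).

Theorem 3.4 is a nonlinear, finite-dimensional counterpart of the resolvent criteria for linear semigroups due to Gearhart [16] and Prüss [19]; see [5] for polynomial rates and [22] for a quantitative version for accretive operators. Harmonic motions play the part of approximate eigenvectors. Since superposition is not available, we extract a single frequency by averaging the monotonicity inequality against a positive kernel. Averaging against a constant kernel is the idea behind the ergodic theorem of Baillon and Brezis [2], and the underlying convexity is that of Fitzpatrick's function [14]. Our residual is a rescaled form of the enlargement of Burachik, Iusem, and Svaiter [10].

## 2. Preliminaries.

We write $d_S$ for the distance to a set $S$, $N_S$ for the normal cone of a closed convex set, and $B(p,M)$ for a closed ball.

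### 2.1. Subanalytic sets.

We follow the terminology of [4, section 2.1]. An operator is subanalytic, globally subanalytic, or semialgebraic if its graph is. Semialgebraic sets and bounded subanalytic sets are globally subanalytic. We need three facts [3, 13].

- A set defined by a first-order formula involving globally subanalytic sets is globally subanalytic.
- *Puiseux lemma.* A globally subanalytic function $\varphi:(0,r_0)\to(0,\infty)$ satisfies $\varphi(r)\sim cr^\kappa$ as $r\to0$, for some $c>0$ and $\kappa\in\mathbb Q$.
- *Factorization lemma.* If $\varphi,\psi$ are continuous subanalytic functions on a compact set and $\varphi^{-1}(0)\subset\psi^{-1}(0)$, then $|\psi|^K\le C|\varphi|$ for some $C,K>0$.

### 2.2. Monotone operators and their flows.

Throughout, $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone and

$$Z:=A^{-1}(0)\ne\emptyset,\qquad D:=\operatorname{cl}\operatorname{dom}A.$$

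Both sets are closed and convex. The following facts can be found in [7].

The resolvent $(I+A)^{-1}$ is everywhere defined and nonexpansive. Hence for every $(y,w)$ there is $(a,a^*)\in\operatorname{Gr}A$ with $a+a^*=y+w$, and then

$$\langle a^*-w,\,a-y\rangle=-\|a-y\|^2\le0.\tag{3}$$

The inclusion (1) generates a continuous semigroup of nonexpansive maps $S_t:D\to D$. A *trajectory* is a curve $x(t)=S_tx_0$. If $x_0\in\operatorname{dom}A$, the trajectory stays in $\operatorname{dom}A$, is Lipschitz with constant $\operatorname{dist}(0,Ax_0)$, and satisfies (1) almost everywhere. Every trajectory satisfies

$$\tfrac12\|x(t+h)-a\|^2-\tfrac12\|x(t)-a\|^2\le\int_t^{t+h}\langle a^*,a-x(s)\rangle\,ds\tag{4}$$

for all $(a,a^*)\in\operatorname{Gr}A$. In particular, $\|x(t)-p\|$ is nonincreasing for each $p\in Z$, and so is $d_Z(x(t))$.

**Definition 2.1 (harmonic motions and frequencies).** A *harmonic motion* is a curve $\gamma(s)=c+u_1\cos\omega s+u_2\sin\omega s$ with $c,u_1,u_2\in\mathbb R^n$ and $\omega>0$. Constant curves are allowed. The number $\omega$ is a *frequency of $A$* if some nonconstant such curve satisfies $-\dot\gamma(s)\in A\gamma(s)$ for all $s$.

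The next statement is essentially contained in [12]. We include a proof of the form that we need.

**Proposition 2.2.** *Let $D$ be bounded, and set*

$$R:=\bigcap_{t\ge0}S_t(D),\qquad\delta(t):=\max_{x\in D}d_R(S_tx).$$

*Then $\delta(t)\downarrow0$, and $R$ is a compact convex set containing $Z$. Its barycenter belongs to $Z$. Take this point as the origin, and let $E$ be the span of $R$. There is a skew-symmetric map $J:E\to E$ such that*

$$S_tz=e^{-tJ}z\quad\text{and}\quad Jz\in Az\qquad\text{for all }z\in R.$$

*The frequencies of $A$ are the numbers $\omega>0$ for which $i\omega$ is an eigenvalue of $J$. The corresponding harmonic trajectories are uniform circular motions, and each frequency is realized by arbitrarily small circles. If $A$ has no frequency, then $R=Z$.*

*Proof.* The compact sets $S_t(D)$ decrease. Hence $\delta(t)\downarrow0$ and $S_t(R)=R$. A nonexpansive surjection of a compact metric space is an isometry [9, Theorem 1.6.15], so $S_t$ is an isometry of $R$.

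Let $y,z\in R$, and write $y=S_ty'$, $z=S_tz'$ with $y',z'\in R$. For $\lambda\in[0,1]$, the point $S_t((1-\lambda)y'+\lambda z')$ lies within $\lambda\|y-z\|$ of $y$ and within $(1-\lambda)\|y-z\|$ of $z$. It therefore equals $(1-\lambda)y+\lambda z$. This shows that $R$ is convex and that $S_t$ is affine on $R$.

The barycenter of $R$, for Lebesgue measure on its affine hull, is thus a fixed point. It lies in the relative interior of $R$. So $S_t|_R$ extends to a continuous semigroup $e^{-tJ}$ of orthogonal maps of $E$. Differentiating (4) and using maximality gives $Jz\in Az$ on $R$. In particular the barycenter is a zero.

Finally, every periodic trajectory lies in $R$, and $R$ contains a ball of $E$ centered at the origin. The remaining assertions follow. ∎

Boundedness of the domain and global subanalyticity can be arranged by a truncation. For $p\in Z$ and $M>0$, set

$$A_M:=\big(A^{-1}+N_{B(0,M)}\big)^{-1}+N_{B(p,M)}.$$

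**Proposition 2.3 (localization).** *The operator $A_M$ is maximal monotone with bounded domain, and it is globally subanalytic if $A$ is subanalytic. A trajectory of $A$ with $\|x(0)-p\|\le M$ and $\operatorname{dist}(0,Ax(0))\le M$ is a trajectory of $A_M$. Every zero of $A_M$ is a zero of $A$, and every frequency of $A_M$ is a frequency of $A$.*

*Proof.* In each of the two sums, the domain of the first term meets the interior of the ball. Hence both sums are maximal monotone [7, Corollaire 2.7].

The graph of $A':=(A^{-1}+N_{B(0,M)})^{-1}$ consists of the pairs $(a+\lambda a^*,a^*)$ such that

$$(a,a^*)\in\operatorname{Gr}A,\qquad\|a^*\|\le M,\qquad\lambda\ge0,\qquad\lambda(M-\|a^*\|)=0.$$

If $x=a+\lambda a^*\in B(p,M)$, then $\langle a^*,a-p\rangle\ge0$ gives $\lambda\|a^*\|\le M$. Hence $\|a-p\|\le2M$. Thus $A_M$ is defined by a first-order formula from a bounded part of $\operatorname{Gr}A$. This proves the claim on subanalyticity. The claim on trajectories follows by taking both normal vectors equal to zero.

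Let $\gamma$ be a harmonic trajectory of $A_M$, possibly constant, with speed less than $M$. Write $-\dot\gamma=a^*+\lambda'(\gamma-p)$ with $a^*\in A'\gamma$ and $\lambda'\ge0$. The function $\|\gamma-p\|$ is periodic and nonincreasing, hence constant. So

$$0=\langle a^*,\gamma-p\rangle+\lambda'\|\gamma-p\|^2.$$

Both terms are nonnegative, whence $-\dot\gamma=a^*$. Since $\|a^*\|<M$, we obtain $-\dot\gamma\in A\gamma$. By Proposition 2.2, every frequency of $A_M$ is realized by such a $\gamma$. ∎

Conversely, any finitely many frequencies of $A$ are frequencies of $A_M$ for large $M$. So $A$ has at most $n/2$ frequencies, whether or not $D$ is bounded.

**Definition 2.4.** A vector $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$ is *Diophantine* if there are $c,K>0$ such that every $k\in\mathbb Z^m$ satisfies either $\langle k,\boldsymbol\omega\rangle=0$ or $|\langle k,\boldsymbol\omega\rangle|\ge c\|k\|^{-K}$.

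Exact resonances are allowed. The condition is void if $m\le1$, and hence for the frequencies of any operator in dimension $n\le3$.

**Proposition 2.5.** *If $A$ is semialgebraic and is defined by polynomials with real algebraic coefficients, then its frequencies are Diophantine.*

*Proof.* In Definition 2.1, replace $(\cos\omega s,\sin\omega s)$ by an arbitrary point of the unit circle. The Tarski–Seidenberg theorem then shows that the set of frequencies is semialgebraic over the real algebraic numbers. This set is finite, so it consists of algebraic numbers.

Choose an integer $q\ge1$ such that all the $q\omega_j$ are algebraic integers. A nonzero number $q\langle k,\boldsymbol\omega\rangle$ has field norm at least $1$ in absolute value, and its conjugates are $O(\|k\|)$. This gives the required lower bound. ∎

## 3. Main results.

### 3.1. The harmonic slope of a monotone operator.

No subanalyticity is assumed in this subsection.

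**Definition 3.1.** The *residual* of a harmonic motion $\gamma$ at the scale $r>0$ is

$$\operatorname{res}_r(\gamma):=\sup\left\{\frac{\langle a^*+\dot\gamma(s),\,\gamma(s)-a\rangle}{r+\|\gamma(s)-a\|}:\ s\in\mathbb R,\ (a,a^*)\in\operatorname{Gr}A\right\}.$$

The *harmonic slope* of $A$ is

$$\mu(r):=\inf\{\operatorname{res}_r(\gamma):\ \gamma\text{ harmonic},\ \gamma(0)\in D,\ d_Z(\gamma(0))\ge r\},$$

with $\inf\emptyset=+\infty$.

By (3) and monotonicity,

$$0\le\operatorname{res}_r(\gamma)\le\sup_s\operatorname{dist}(-\dot\gamma(s),A\gamma(s)).\tag{5}$$

Also, for $r'\le r$ we have $\operatorname{res}_r\le\operatorname{res}_{r'}\le(r/r')\operatorname{res}_r$.

Every harmonic motion $\zeta$ satisfies

$$\zeta(0)=(1+2\cos\omega h)(\zeta(h)-\zeta(2h))+\zeta(3h).$$

Consequently

$$\|\zeta(0)\|\le7\max_{j=1,2,3}\|\zeta(jh)\|\qquad\text{for all }h>0.\tag{6}$$

We first show that a motion with small residual is shadowed by a trajectory.

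**Lemma 3.2.** *If $\gamma(0)\in D$ and $\operatorname{res}_r(\gamma)\le\eta$, then $\|S_t\gamma(0)-\gamma(t)\|^2\le4\eta rt$ whenever $4\eta t<r$.*

*Proof.* Let $x$ be a trajectory issued from $\operatorname{dom}A$, and put $e=\|x-\gamma\|$. Taking $(a,a^*)=(x,-\dot x)$ in Definition 3.1 gives $\frac12(e^2)'\le\eta(r+e)$ almost everywhere. Hence $e(t)^2\le e(0)^2+4\eta rt$ as long as $e\le r$. Now let $x(0)\to\gamma(0)$. ∎

The converse is the central step: a trajectory that loses little energy contains a harmonic motion of comparable size. For a trajectory $x$ and $\tau>0$, set

$$W(t):=\frac1{\tau^2}\int_0^\tau\!\!\int_0^\tau\Delta_t(h,h')\,dh\,dh',\qquad\Delta_t(h,h'):=\|x(t+h)-x(t+h')\|^2.$$

Since the flow is nonexpansive, $\Delta_t(h,h')$ and $W(t)$ are nonincreasing in $t$. Moreover $W(0)\le2\|x(0)-p\|^2$ for every $p\in Z$, because $W(0)$ is twice the variance of $x$ on $[0,\tau]$.

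**Lemma 3.3 (extraction of a frequency).** *Assume $0\in Z$. Let $x$ be a trajectory, $\Pi$ an orthogonal projection, and $\tau,\varrho,\beta>0$. Define $b\ge0$ by*

$$b^2=\frac1{\tau^2}\int_0^\tau\!\!\int_0^\tau\|\Pi x(t+h)\|^2\,dh\,dt.$$

*Suppose that*

$$\|x(0)\|\le\varrho,\qquad\|x(0)\|^2-\|x(2\tau)\|^2\le\beta,\qquad W(0)-W(\tau)\le\beta,\qquad32n\varrho^2\beta\le b^4.$$

*Then there is a harmonic motion $\gamma$, with values in the convex hull of $x([0,2\tau])$, such that*

$$\|\Pi\gamma(0)\|^2\ge\frac{b^2}{16n},\qquad\operatorname{res}_\varrho(\gamma)\le\frac{15\varrho}{\tau}.$$

*Proof. Step 1: the averaged Gram operator has a large eigenvalue.* Let $H=L^2((0,\tau),dh/\tau)$. For $t\in[0,\tau]$, let $G_t$ be the positive operator on $H$ with kernel $\langle x(t+h),x(t+h')\rangle$. Let $G$ be the mean of $G_t$ over $t\in[0,\tau]$. Define $G^\Pi$ in the same way from $\Pi x$. Then

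$$0\le G^\Pi\le G,\qquad\operatorname{tr}G^\Pi=b^2,\qquad\operatorname{tr}G\le\operatorname{tr}G_0.$$

The kernel of $G_t$ equals

$$\tfrac12\big(\|x(t+h)\|^2+\|x(t+h')\|^2-\Delta_t(h,h')\big).$$

Each of the three terms is monotone in $t$. By the hypotheses, the kernel of $G_0-G$ therefore has mean absolute value at most $2\beta$.

Write $G_0=LL^*$, where $L:\mathbb R^n\to H$ is given by $Lu=\langle x(\cdot),u\rangle$. Put

$$\sigma=\frac{b^2}{4n},\qquad Q=L(L^*L+\sigma I)^{-1}L^*.$$

Then $0\le Q\le I$ and $\operatorname{tr}Q\le n$. The kernel of $Q$ is bounded by $\varrho^2/\sigma$, and $\operatorname{tr}G_0(I-Q)\le n\sigma$. Hence

$$\operatorname{tr}G^\Pi(I-Q)\le\operatorname{tr}G(I-Q)\le\operatorname{tr}G_0(I-Q)+\operatorname{tr}(G_0-G)Q\le n\sigma+\frac{2\beta\varrho^2}{\sigma}\le\frac{b^2}2.$$

Thus $\operatorname{tr}G^\Pi Q\ge b^2/2$, and so $\|G^\Pi\|\ge b^2/(2n)$.

*Step 2: a large Fourier coefficient.* Choose a unit eigenvector $\psi\in H$ for the top eigenvalue of $G^\Pi$. Extend $\psi$ by zero to $[0,2\tau)$, and regard both $\psi$ and $x|_{[0,2\tau)}$ as $2\tau$-periodic functions. Their Fourier coefficients are denoted by $\hat\psi_j$ and $\hat x_j$, so that $\sum_j|\hat\psi_j|^2=\frac12$. Put

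$$Y(t)=\frac1\tau\int_0^\tau\Pi x(t+h)\psi(h)\,dh.$$

For $t\in[0,\tau]$ the periodization does not change $Y(t)$. By Parseval's identity,

$$\frac{b^2}{4n}\le\frac1{2\tau}\int_0^\tau\|Y\|^2\le\frac1{2\tau}\int_0^{2\tau}\|Y\|^2=4\sum_j\|\Pi\hat x_j\|^2|\hat\psi_j|^2\le2\max_j\|\Pi\hat x_j\|^2.$$

Since $x$ is real, there is $j\ge1$ with

$$\|\Pi\hat x_0\|^2+\tfrac12\|\Pi\hat x_j\|^2\ge\frac{b^2}{16n}.\tag{7}$$

Set $\omega=\pi j/\tau$, and define

$$k_s(t)=\frac{1+\cos\omega(t-s)}{2\tau},\qquad\gamma(s)=\int_0^{2\tau}k_s(t)x(t)\,dt=\hat x_0+\operatorname{Re}(\hat x_je^{i\omega s}).$$

Each $k_s$ is a probability density on $[0,2\tau]$, bounded by $1/\tau$. So $\gamma$ takes its values in the convex hull of $x([0,2\tau])$. The mean of $\|\Pi\gamma\|^2$ over a period is the left side of (7). A shift of $s$, which does not affect the residual, gives the first conclusion.

*Step 3: the residual.* The motion $\gamma$ and its derivative depend continuously on $x(0)$. By approximation we may therefore assume $x(0)\in\operatorname{dom}A$ in this step, which uses only $\|x(0)\|\le\varrho$.

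For $(a,a^*)\in\operatorname{Gr}A$, monotonicity gives, almost everywhere,

$$\langle a^*,a-x\rangle+\langle\dot x,a\rangle\ge\langle\dot x,x\rangle.\tag{8}$$

The left side is affine in $(x,\dot x)$. The right side is nonpositive, with integral at least $-\varrho^2/2$. Integration by parts gives

$$\int_0^{2\tau}k_s\dot x\,dt=\dot\gamma(s)+e(s),\qquad e(s):=k_s(0)\big(x(2\tau)-x(0)\big),\qquad\|e(s)\|\le\frac{2\varrho}\tau.$$

Average (8) against $k_s$, and put $g=\langle\dot\gamma,\gamma\rangle$. Since $\|\gamma\|\le\varrho$, we obtain

$$\langle a^*+\dot\gamma+e,\,a-\gamma\rangle\ge-\frac{\varrho^2}{2\tau}-\langle\dot\gamma+e,\gamma\rangle\ge-\frac{3\varrho^2}{\tau}-g.\tag{9}$$

By (3), for each $s$ the left side is nonpositive for some $(a,a^*)$. Hence $g+3\varrho^2/\tau\ge0$.

This last function is a trigonometric polynomial of degree at most two in $\omega s$. Its mean is $3\varrho^2/\tau$, because $g$ is the derivative of a periodic function. As it is nonnegative, each of its five Fourier coefficients is bounded by the mean. It is therefore at most $15\varrho^2/\tau$. Returning to (9), we find

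$$\langle a^*+\dot\gamma,\gamma-a\rangle\le\frac{15\varrho^2}\tau+\frac{2\varrho}\tau\|\gamma-a\|.$$

This is the second conclusion. ∎

**Theorem 3.4.** *There is an absolute constant $C$ such that the following holds for every maximal monotone operator on $\mathbb R^n$ with a zero, and for all $r,T>0$.*

(i) *If some trajectory satisfies $d_Z(x(0))\le2r$ and $d_Z(x(T))\ge r$, then*

$$T\,\mu\Big(\frac r{5\sqrt n}\Big)\le Cn^{3/2}\,r.$$

(ii) *If a harmonic motion satisfies $\gamma(0)\in D$, $d_Z(\gamma(0))\ge r$, and $4800\,T\operatorname{res}_r(\gamma)\le r$, then*

$$d_Z(S_T\gamma(0))\ge r/11.$$

*Proof.* (i) Divide $[0,T]$ into $N=1536n$ intervals of length $2\tau$. The functions $d_Z(x(t))^2$ and $W(t)$ are nonnegative and nonincreasing, and their sum is at most $12r^2$. On one of the intervals, each of them thus decreases by at most

$$\beta=\frac{12r^2}N=\frac{r^2}{128n}.$$

Shift time so that this interval is $[0,2\tau]$. Take as the origin the projection of the new $x(0)$ onto $Z$. For $t\in[0,2\tau]$ we then have $r\le\|x(t)\|\le2r$ and

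$$\|x(0)\|^2-\beta\le d_Z(x(t))^2\le\|x(t)\|^2\le\|x(0)\|^2.\tag{10}$$

Lemma 3.3 applies with $\Pi=I$ and $\varrho=2r$, since $b\ge r$. It gives a motion $\gamma$ in $D$ with

$$\|\gamma(0)\|^2\ge\frac{r^2}{16n},\qquad\operatorname{res}_{2r}(\gamma)\le\frac{30r}\tau.$$

Let $q\in Z$. By (10), the inequality $\|y-q\|^2-\|y\|^2\ge-\beta$ holds for $y\in x([0,2\tau])$. It is affine in $y$, so it also holds for $y=\gamma(0)$. Therefore

$$d_Z(\gamma(0))^2\ge\frac{r^2}{16n}-\frac{r^2}{128n}\ge\frac{r^2}{25n}.$$

Passing from the scale $2r$ to the scale $r/(5\sqrt n)$ multiplies the residual by at most $10\sqrt n$. Hence $\mu(r/(5\sqrt n))\le300\sqrt n\,r/\tau$. Since $\tau=T/(3072n)$, this proves (i).

(ii) Let $x(t)=S_t\gamma(0)$. By Lemma 3.2, $\|x-\gamma\|\le r/20$ on $[0,3T]$. Let $q$ be the projection of $x(T)$ onto $Z$. Then $\|x(t)-q\|\le d_Z(x(T))$ for $t\ge T$. Applying (6) to $\gamma-q$ with $h=T$ gives

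$$r\le\|\gamma(0)-q\|\le7\big(d_Z(x(T))+r/20\big).$$

Thus $d_Z(x(T))\ge13r/140>r/11$. ∎

**Corollary 3.5.** *There are $C,c>0$ such that $d_Z(S_tx)\le Ce^{-ct}d_Z(x)$ for all $x\in D$ and $t\ge0$ if and only if $\inf_{r>0}\mu(r)/r>0$.*

*Proof.* If the infimum is positive, part (i) of Theorem 3.4 gives a fixed time within which every trajectory halves its distance to $Z$.

Conversely, choose $T$ with $Ce^{-cT}<1/11$. Let $\gamma$ be admissible in the definition of $\mu(r)$, and put $r_1=d_Z(\gamma(0))\ge r$. Part (ii), applied at the scale $r_1$, gives

$$\operatorname{res}_r(\gamma)\ge\operatorname{res}_{r_1}(\gamma)>\frac{r_1}{4800T}\ge\frac r{4800T}.\qquad∎$$

### 3.2. The Łojasiewicz inequality for subanalytic monotone operators.

Trajectories of a subanalytic operator need not be subanalytic. Harmonic motions, however, form a semialgebraic family. Indeed, the pairs $(\gamma(s),\dot\gamma(s))$ are obtained from $(c,u_1,u_2,\omega)$ by letting $(\cos\omega s,\sin\omega s)$ run over the unit circle. So if $A$ is globally subanalytic, then $\operatorname{res}_r(\gamma)$ is a globally subanalytic function of $(r,c,u_1,u_2,\omega)$, and $\mu$ is globally subanalytic.

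**Theorem 3.6.** *Let $A$ be globally subanalytic with bounded domain. Assume that $A$ has no frequency and that $D\ne Z$. Then there are $c>0$ and a rational number $\kappa\ge0$ such that*

$$\mu(r)\sim c\,r^\kappa\qquad\text{as }r\to0.$$

*Moreover, there is $C>0$ such that every harmonic motion with $\gamma(0)\in D\setminus Z$ satisfies*

$$d_Z(\gamma(0))^\kappa\le C\operatorname{res}_{d_Z(\gamma(0))}(\gamma)\le C\sup_s\operatorname{dist}(-\dot\gamma(s),A\gamma(s)).\tag{11}$$

*Proof.* By Proposition 2.2, $R=Z$ and $\delta(t)\to0$. Given $r_0>0$, choose $T$ with $\delta(T)<r_0/11$. Theorem 3.4(ii) gives $\mu(r)\ge r_0/(4800T)$ for all $r\ge r_0$. In particular $\mu$ is positive.

Since $D\ne Z$, there is a point in $\operatorname{dom}A\setminus Z$. Applying (5) to the constant motion at this point shows that $\mu$ is bounded near $0$. The Puiseux lemma now gives the asymptotics, with $\kappa\ge0$. As $d_Z$ is bounded on $D$, (11) follows. ∎

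We call $\kappa$ the *Łojasiewicz exponent of $A$*. For constant motions, (11) contains the usual Hölder error bound. The best exponent in that bound can be smaller than $\kappa$. In example (2), restricted to a small ball, it equals $1$, whereas circles of radius $r$ give $\mu(r)\le r^q$, and so $\kappa\ge q$.

When $A$ has frequencies, the following variant controls the directions transverse to $R$.

**Proposition 3.7.** *Let $A$ be globally subanalytic with bounded domain. Choose the origin and $E$ as in Proposition 2.2, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Let $\varrho>0$ satisfy $D\subset B(0,\varrho)$. Then there are $C,K>0$ such that*

$$\|\Pi\gamma(0)\|^K\le C\operatorname{res}_\varrho(\gamma)$$

*for every harmonic motion with $\gamma(0)\in D$.*

*Proof.* For $b>0$, let $\nu(b)$ be the infimum of $\operatorname{res}_\varrho(\gamma)$ over the harmonic motions with $\gamma(0)\in D$ and $\|\Pi\gamma(0)\|\ge b$.

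Since $R\subset E$, we have $\|\Pi S_tx\|\le\delta(t)$ on $D$. Let $\eta=\operatorname{res}_\varrho(\gamma)$. If $12\eta h<\varrho$, then Lemma 3.2 and (6) give

$$\|\Pi\gamma(0)\|\le7\big(\delta(h)+\sqrt{12\eta\varrho h}\big).$$

Choosing $h$ with $\delta(h)<b/14$ shows that $\nu(b)>0$. The function $\min(\nu,1)$ is positive, nondecreasing, and globally subanalytic. By the Puiseux lemma, it is bounded below by a positive multiple of a positive power of $b$ on $(0,\varrho]$. ∎

## 4. Applications to dynamical systems.

Up to Proposition 4.4 we assume:

$(\mathcal H)$ $A$ is maximal monotone and globally subanalytic, and its domain is bounded.

We keep the notation $R$, $E$, $J$, $\delta$ of Proposition 2.2.

**Theorem 4.1 (exact rates).** *Assume $(\mathcal H)$, that $A$ has no frequency, and that $D\ne Z$. Let $\kappa$ be the Łojasiewicz exponent of $A$. Then every trajectory converges to a zero $x_\infty$, and the worst-case error*

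$$\mathcal E(t):=\sup_{x(0)\in D}\|x(t)-x_\infty\|$$

*behaves as follows, for suitable positive constants.*

- *If $\kappa>1$, then $c\,t^{-1/(\kappa-1)}\le\mathcal E(t)\le C\,t^{-1/(\kappa-1)}$ for all large $t$.*
- *If $\kappa=1$, then $\mathcal E(t)\le Ce^{-ct}$.*
- *If $\kappa<1$, then $\mathcal E(t)=0$ for all large $t$.*

*Proof.* After time $t$, a trajectory stays within $d_Z(x(t))$ of the projection of $x(t)$ onto $Z$. Since $\delta(t)\to0$, it converges to a zero, and $\delta\le\mathcal E\le2\delta$.

By Theorems 3.4(i) and 3.6, there are $r_0,C_1>0$ with the following property. If $r\le r_0$ and $d_Z(x(t))\le2r$, then $d_Z(x(t+C_1r^{1-\kappa}))\le r$. Choose $t_0$ with $\delta(t_0)\le2r_0$. By induction,

$$\delta\Big(t_0+C_1\sum_{i=0}^{j}(2^{-i}r_0)^{1-\kappa}\Big)\le2^{-j}r_0\qquad\text{for all }j\ge0.$$

The sum is $O(2^{j(\kappa-1)})$ if $\kappa>1$, equals $j+1$ if $\kappa=1$, and is bounded if $\kappa<1$. This gives the three upper bounds.

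Now let $\kappa>1$, and take $r=c_1t^{-1/(\kappa-1)}$ with $c_1$ small. For large $t$ we have $4800\,t\,\mu(r)<r$. Theorem 3.4(ii) then gives $\delta(t)\ge r/11$. ∎

The lower bound concerns the worst initial point, which may depend on $t$.

**Remark 4.2.** (i) Let $A=\partial f$, where $f$ is lower semicontinuous, convex, and globally subanalytic, with bounded domain. Suppose that

$$\varphi(r):=\min\{f(x)-\min f:\ d_Z(x)\ge r\}\sim cr^p,\qquad p>2.$$

A constant motion at a point achieving this minimum gives $\mu(r)\le\varphi(r)/r$. On the other hand, $\frac d{dt}d_Z(x)^2\le-2\varphi(d_Z(x))$ gives $\delta(t)=O(t^{-1/(p-2)})$. Hence $\kappa=p-1$. The proof of [4, Theorem 3.3] yields $\theta=1-1/p$, and $(1-\theta)/(2\theta-1)=1/(\kappa-1)$. So Theorem 4.1 recovers the convex rate of [4, Theorem 4.7] and shows that it is optimal in the worst case. Finite length, in contrast, does not extend to monotone operators: it fails in (2) for $q\ge2$.

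(ii) Suppose that $A$ satisfies $(\mathcal H)$ and is semialgebraic with rational coefficients. Both the absence of frequencies and the graph of $\mu$ are described by explicit first-order formulas. Quantifier elimination therefore decides whether all trajectories converge, and computes $\kappa$ when they do and $D\ne Z$.

We turn to operators whose flows keep oscillating.

**Theorem 4.3.** *Assume $(\mathcal H)$ and that the frequencies of $A$ are Diophantine. Then there are $C,\alpha>0$ such that for every trajectory $x$ there is $z\in R$ with*

$$\|x(t)-S_tz\|\le Ct^{-\alpha}\qquad\text{for all }t\ge1.$$

*The solution $t\mapsto S_tz$ is quasi-periodic, and its frequencies are among those of $A$.*

*Proof.* Choose the origin, $\Pi$, and $\varrho$ as in Proposition 3.7. We first show that $\delta(T)$ decays polynomially. Call a quantity *small* if, for large $T$, it is at most $CT^{-\alpha}$ with $C,\alpha>0$ independent of the trajectory. By density it suffices to consider $x(0)\in\operatorname{dom}A$.

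Divide $[0,T]$ into $N=\lceil\sqrt T\rceil$ intervals of length $2\tau$. On one of them, both $\|x\|^2$ and $W$ decrease by at most $\beta=3\varrho^2/N$. Shift time so that this interval is $[0,2\tau]$. Both $\beta$ and $1/\tau$ are small. Since $d_R(x(t))$ is nonincreasing, it suffices to show that $d_R(x(0))$ is small.

*Step 1: the trajectory is close to a rotation.* Let $b$ be as in Lemma 3.3. Either $b^4<32n\varrho^2\beta$, or that lemma and Proposition 3.7 give

$$\big(b/(4\sqrt n)\big)^K\le15C\varrho/\tau.$$

In both cases $b$ is small.

Put $y=(I-\Pi)x$. There is $\rho>0$ such that $R$ contains all $z\in E$ with $\|z\|\le\rho$. For such $z$ we have $\langle-\dot x-Jz,x-z\rangle\ge0$, that is,

$$-\langle\dot x,x\rangle+\langle\dot y+Jy,z\rangle\ge0.$$

Minimizing over $z$, as in the classical estimate at an interior point [7], gives

$$\rho\|\dot y+Jy\|\le-\langle\dot x,x\rangle.$$

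Let $z(t)=e^{-tJ}y(0)$. It follows that $\|y(t)-z(t)\|\le\beta/(2\rho)$ on $[0,2\tau]$.

Consequently $\|\Pi x\|^2=\|x\|^2-\|y\|^2$ varies by $O(\beta)$ on this interval. Since $b^2$ is one of its averages, $\|\Pi x\|$ is small throughout. Thus there is a small $\varepsilon>0$ such that

$$\|x(t)-z(t)\|\le\varepsilon\qquad\text{for }t\in[0,2\tau].\tag{12}$$

*Step 2: the rotation almost solves the inclusion.* For $w\in E$, define

$$\phi(w)=\|w-(I+A)^{-1}(w+Jw)\|.$$

This function is Lipschitz and globally subanalytic, and it vanishes exactly when $Jw\in Aw$.

Fix $t\in[0,\tau]$. Let $(a,a^*)\in\operatorname{Gr}A$ satisfy $a+a^*=z(t)+Jz(t)$. This pair is bounded independently of $x$ and $t$. Insert (12) in (4) with $h=\sqrt\varepsilon$, and expand $z$ to first order at $t$. We obtain

$$h\,\langle a^*-Jz(t),\,a-z(t)\rangle\ge-C(\varepsilon+h^2).$$

By (3), the scalar product equals $-\phi(z(t))^2$. So $\phi(z(t))$ is small, uniformly for $t\in[0,\tau]$.

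*Step 3: the rotation fills its torus.* Let $\boldsymbol\omega\in\mathbb R^m$ list the frequencies, and let $\mathbb T$ be the closure of $\{e^{-tJ}:t\in\mathbb R\}$. Identify $\mathbb T$ with the closure of $\mathbb R\boldsymbol\omega$ in $(\mathbb R/2\pi\mathbb Z)^m$. We claim that every point of $\mathbb T$ is at a small distance from $\{e^{-tJ}:0\le t\le\tau\}$. This is clear if $m=0$.

Otherwise, fix $g\in\mathbb T$ and $\ell\in(0,1)$. Let $\chi\ge0$ be a standard smooth bump function on $(\mathbb R/2\pi\mathbb Z)^m$, supported in the ball of radius $\ell$ around $g$ and equal to $1$ on the ball of radius $\ell/2$. Its Haar mean over $\mathbb T$ is at least $c\ell^m$. Its mean along the orbit segment differs from the Haar mean by at most

$$\sum_{\langle k,\boldsymbol\omega\rangle\ne0}\frac{2|\hat\chi(k)|}{\tau|\langle k,\boldsymbol\omega\rangle|}\le\frac{C\ell^{-K'}}\tau$$

for some $K'$, by the Diophantine condition. The segment therefore meets the ball as soon as $\tau\ge C'\ell^{-K'-m}$. This proves the claim.

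*Step 4: conclusion.* For $w\in E$, set

$$\Psi(w)=\max_{g\in\mathbb T}\phi(gw).$$

By Steps 2 and 3, $\Psi(y(0))$ is small.

A closed subgroup of a torus is defined by finitely many monomial equations, so $\mathbb T$ is semialgebraic. Hence $\Psi$ is continuous and globally subanalytic. Clearly $\Psi$ vanishes on $R$. Conversely, if $\Psi(w)=0$, then $e^{-tJ}w$ solves (1) on the whole real line, so $w\in R$.

Thus $R=\Psi^{-1}(0)$ is subanalytic. The factorization lemma on $E\cap B(0,\varrho)$ shows that $d_R(y(0))$ is small. By (12), so is $d_R(x(0))$. This proves $\delta(T)\le CT^{-\alpha}$.

Finally, return to the original time variable. Let $z_t\in R$ be such that $S_tz_t$ is the projection of $x(t)$ onto $R$. For $s\ge t$ we have $\|x(s)-S_sz_t\|\le\delta(t)$. Since $S_s$ is an isometry of $R$, this gives $\|z_s-z_t\|\le2\delta(t)$. So $z_t$ converges to some $z\in R$, and $\|x(t)-S_tz\|\le3\delta(t)$. ∎

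We do not claim that the exponent produced by this proof is optimal. The arithmetic hypothesis, on the other hand, cannot be weakened.

**Proposition 4.4.** *Let $\boldsymbol\omega$ be a vector of distinct positive numbers that is not Diophantine. There is a semialgebraic maximal monotone operator with bounded domain, whose frequencies are $\omega_1,\dots,\omega_m$, such that $\limsup_{t\to\infty}t^\alpha\delta(t)=+\infty$ for every $\alpha>0$.*

*Proof.* On $\mathbb C^m=\mathbb R^{2m}$, let $A=J+N_P$, where

$$Jz=(i\omega_jz_j)_j,\qquad P=\Big\{z:\ \operatorname{Re}\sum_jz_j\le m,\ \|z\|\le2\sqrt m\Big\}.$$

The ball of radius $\sqrt m$ lies in $P$ and rotates freely. Hence it is contained in $R$, and the frequencies are as stated.

Let $k\in\mathbb Z^m$ satisfy $\langle k,\boldsymbol\omega\rangle\ne0$. Put $|k|=\sum_j|k_j|$ and $t_k=1/|\langle k,\boldsymbol\omega\rangle|$. Choose $\vartheta\in\mathbb R\boldsymbol\omega$ with $\langle k,\vartheta\rangle=\pi$.

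For $0\le t\le t_k$, the number $\langle k,\vartheta-t\boldsymbol\omega\rangle$ is at distance more than $2$ from $2\pi\mathbb Z$. Some coordinate of $\vartheta-t\boldsymbol\omega$ is therefore at distance at least $2/|k|$ from $2\pi\mathbb Z$. This gives

$$\operatorname{Re}\sum_je^{i(\vartheta_j-t\omega_j)}\le m-|k|^{-2}.$$

With $\lambda=1+1/(m|k|^2)$, the curve $x(t)=\lambda(e^{i(\vartheta_j-t\omega_j)})_j$ thus stays in $P$ on $[0,t_k]$. So it is a trajectory on that interval.

A rotation of the form $e^{sJ}$ maps $x(t_k)$ to $\lambda(1,\dots,1)$, and it preserves $R\subset P$. Hence

$$\delta(t_k)\ge d_R(x(t_k))\ge(\lambda-1)\sqrt m=m^{-1/2}|k|^{-2}.$$

Since $\boldsymbol\omega$ is not Diophantine, for each $K\ge1$ we can choose $k$ with $t_k\ge K|k|^K$. Then $t_k\ge K$ and $\delta(t_k)\ge m^{-1/2}t_k^{-2/K}$. Letting $K\to\infty$ proves the statement. ∎

We now drop $(\mathcal H)$.

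**Corollary 4.5.** *Let $A$ be a subanalytic maximal monotone operator with a zero, and let $x$ be a trajectory issued from $\operatorname{dom}A$.*

(i) *If no nonconstant uniform circular motion solves (1), then $x(t)$ converges to a zero $x_\infty$, and $\|x(t)-x_\infty\|=O(t^{-\alpha})$ for some $\alpha>0$.*

(ii) *If the frequencies of $A$ are Diophantine, then $\|x(t)-z(t)\|=O(t^{-\alpha})$ for some $\alpha>0$ and some quasi-periodic, possibly constant, trajectory $z$. This is always the case when $n\le3$, and when $A$ is semialgebraic with algebraic coefficients.*

*Proof.* For large $M$, $x$ is a trajectory of $A_M$. By Proposition 2.3, this operator satisfies $(\mathcal H)$, and its zeros and frequencies are among those of $A$.

In case (i), the same proposition shows that $A_M$ has no frequency, since its small circular trajectories would solve (1). Theorem 4.1 applies, unless the flow of $A_M$ is stationary, in which case there is nothing to prove.

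In case (ii), apply Theorem 4.3 to $A_M$. The limiting solution is a locally uniform limit of time translates of $x$, so it is a trajectory of $A$. The last assertion follows from the comment after Definition 2.4 and from Proposition 2.5. ∎

**Example 4.6 (primal-dual flows).** Let $f,g_1,\dots,g_m:\mathbb R^d\to\mathbb R$ be convex and subanalytic. Assume that the problem $\min\{f(\xi):g(\xi)\le0\}$ has a Karush–Kuhn–Tucker pair $(\bar\xi,\bar y)$. The Arrow–Hurwicz–Uzawa flow [1] is

$$\dot\xi\in-\partial f(\xi)-\sum_iy_i\,\partial g_i(\xi),\qquad\dot y\in g(\xi)-N_{\mathbb R^m_+}(y).$$

Its operator is maximal monotone [21]. It is subanalytic because the subdifferentials involved are subanalytic [4, Proposition 2.13] and locally bounded. If the data are semialgebraic with rational coefficients, Corollary 4.5(ii) applies with no further assumption.

Suppose instead that $f$ is strictly convex, and let $\mathcal L=f+\langle y,g\rangle$. Along a periodic solution the distance to $(\bar\xi,\bar y)$ is constant. This forces $\mathcal L(\xi,\bar y)\le\mathcal L(\bar\xi,y)\le\mathcal L(\bar\xi,\bar y)$, and so $\xi\equiv\bar\xi$. Each $y_i$ is then monotone in time, hence constant. By Corollary 4.5(i), every solution converges at least at a polynomial rate. Neither smoothness, strong convexity, nor uniqueness of the multiplier is needed.

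**Example 4.7 (partially damped vibrations).** Consider

$$\ddot\xi+\mathbf K\xi+\partial\psi(\dot\xi)\ni0,$$

where $\mathbf K$ is symmetric positive definite and $\psi$ is lower semicontinuous, convex, and subanalytic, with a minimum at $0$. This covers dry friction, dead zones, and rational power-law dampers acting on only some of the coordinates.

In the variables $(\mathbf K^{1/2}\xi,\dot\xi)$ the system has the form (1). The graph of $\partial\psi$ is the image, under a linear isomorphism, of the graph of the gradient of the Moreau envelope of $\psi$. It is therefore subanalytic by [4, Propositions 2.9 and 2.13]. Corollary 4.5(i) gives an alternative. Either the system has a nonconstant sinusoidal solution, or every solution with $\dot\xi(0)\in\operatorname{dom}\partial\psi$ approaches a state of rest at least at a polynomial rate.
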